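\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rnd}{\mathrm{round}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Regret for Adapting Robust Offline Algorithms to Combinatorial Multi-Armed Bandits with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial bandits with bandit feedback whose offline problem has an $(\alpha,\delta)$-robust approximation algorithm making $N$ value queries. Under this assumption alone, the best known $\alpha$-regret bound is $\cO(\delta^{2/3}N^{1/3}T^{2/3}\log(T)^{1/3})$. We improve it to the optimal rate. A black-box reduction replaces $\log T$ by $\log N$, also for randomized offline algorithms, and the result is optimal up to a constant once $N\ge C\log\log T$. A second reduction lowers the exponent of $T$ for every fixed $N$, from $2/3$ to $\frac{2-(2/3)^N}{3-(2/3)^N}$, and this exponent is also optimal. The lower bounds apply to all learners and rule out a general $\sqrt T$ guarantee with polynomial dependence on the problem parameters. Finally, for convex reward classes we show that robustness alone gives sublinear $\alpha$-regret against an adversary, at rate $T^{2/3}$ for deterministic offline algorithms, if computation is unrestricted.
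\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) problem, a learner repeatedly picks a subset of $n$ base arms, such as the seed users of a campaign or a bundle of recommendations. Under bandit feedback it sees one noisy number, the reward of the whole subset. There are too many subsets to try them all, and even the noiseless problem is often NP-hard. The learner is therefore compared with an $\alpha$ fraction of the optimum, where $\alpha$ is the ratio of an offline approximation algorithm.

\citet{nie23} showed that one property of the offline algorithm is enough for learning. Suppose it makes $N$ value queries, and errors of size $\epsilon$ in the answers cost it at most $\delta\epsilon$. Their procedure C-ETC answers each query with an empirical mean and then commits to the output. Its expected $\alpha$-regret over $T$ rounds is
\begin{equation}
\cO\big(\delta^{2/3}N^{1/3}T^{2/3}\log(T)^{1/3}\big). \label{eq:old}
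\end{equation}
This theorem has been applied widely, and to our knowledge it remains the best bound that assumes only robustness. Its authors left open whether $\sqrt T$ regret is possible in their general setting. Their analysis is also confined to stochastic rewards. The known frameworks for adversarial rewards require further structure, which must be verified problem by problem.

In this paper we determine how much regret robustness guarantees. Our contributions are as follows.

\noindent {\bf 1.} We give black-box reductions, under the same robustness assumption, with $\alpha$-regret
\[
\cO\Big(\delta^{2/3}N^{1/3}T^{2/3}\min\Big\{\log (2N),\ \frac{\log T}{u}\Big\}^{1/3}\Big),
\qquad u=(\delta^4T)^{1/(3(3/2)^N-1)} .
\]
The first term removes $\log T$ from \eqref{eq:old}. The second improves \eqref{eq:old} by a power of $T$ for every fixed $N$.

\noindent {\bf 2.} We prove matching lower bounds for every fixed $\alpha\in(0,1]$. They match up to a constant when $N\ge C\log\log T$, and up to logarithmic factors otherwise. In particular, the general $\sqrt T$ question has a negative answer if the dependence on $n$, $N$ and $\delta$ is to be polynomial.

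\noindent {\bf 3.} We extend the framework to adversarial rewards from a known convex class. For deterministic offline algorithms, \eqref{eq:old} continues to hold with $\log T$ replaced by the logarithm of the number of actions. This learner is not computationally efficient.

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:problem} and~\ref{sec:robust} fix the model. Section~\ref{sec:stoch} presents the stochastic algorithms and the lower bounds. Section~\ref{sec:adv} treats adversarial rewards, Section~\ref{sec:app} gives an application, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline
Setting & Our $\alpha$-regret bound & Best prior bound\\ \hline
Stochastic, $N\ge C\log\log T$ & $\Theta\big((\delta^2N\log N)^{1/3}T^{2/3}\big)$ & $\cO\big((\delta^2N\log T)^{1/3}T^{2/3}\big)$\\
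Stochastic, fixed $N$ and $\delta$ & $\tilde\Theta\big(T^{(2-(2/3)^N)/(3-(2/3)^N)}\big)$ & $\tilde\cO(T^{2/3})$\\
Adversarial, deterministic algorithm & $\cO\big((\delta^2N\log|D|)^{1/3}T^{2/3}\big)$ & --\\
Adversarial, randomized algorithm & $\cO\big((\delta^2N\log|D|)^{1/4}T^{3/4}\big)$ & --\\ \hline
\end{tabular}
\caption{Guarantees from an arbitrary $(\alpha,\delta)$-robust algorithm with $N$ queries, for fixed $\alpha$ and action set $D$. Prior bounds are from \citet{nie23}. The lower bounds hold for the horizons in Theorem~\ref{thm:lower}. The adversarial rows assume a known convex reward class.}
\label{tab}
\end{table}

Table~\ref{tab} compares our results with earlier bounds under the same assumption.

\paragraph{Stochastic CMAB with Bandit Feedback}
The framework of \citet{nie23} has been extended to several agents and to query counts that depend on the target accuracy \citep{fourati24}, and to bi-criteria problems \citep{aggarwal25}. It has been applied to $k$-submodular rewards \citep{nie24} and to matroids \citep{aggarwal26}. These works keep the explore-then-commit design. Better rates are known under more structure, for example for local search with multiplicative improving moves \citep{benade26} and for submodular rewards under a cardinality constraint \citep{nikolaou26,quinn26}.

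\paragraph{Adversarial CMAB}
\citet{niazadeh21} obtain $T^{2/3}$ regret from iterative greedy algorithms that are Blackwell reducible. \citet{quinn26} obtain it from a \emph{feasible linearization}, which bounds the approximation shortfall by a linear expression that feasible plays can estimate. They construct such linearizations for many problems. We show that robustness always implies an inequality of this kind, though not in a low-dimensional parametrization. That convexity links stochastic and adversarial learning, at a cost logarithmic in the number of actions, is a general principle due to \citet{foster22}.

\paragraph{Lower Bounds}
The $T^{2/3}$ lower bound of \citet{niazadeh21} concerns a model in which only penalized exploration rounds give feedback. That of \citet{tajdini24} concerns a greedy benchmark rather than $\alpha$-regret. Our construction uses informative but costly actions, an idea from partial monitoring \citep{cesa06}, where exponents between $1/2$ and $2/3$, including $4/7$, are known to occur \citep{lattimore22}. The factor $N\log N$ parallels the cost of evaluating noisy decision trees \citep{feige94}.

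\section{Problem Statement}\label{sec:problem}

Let $\Omega$ be a set of $n$ base arms and $D\subseteq2^\Omega$ the set of feasible actions. The mean reward $f$ is an unknown member of a class $\cF\subseteq[0,1]^D$. In round $t$ the learner plays $A_t\in D$ and observes only $Y_t\in[0,1]$, an independent draw from a distribution that depends on $A_t$ and has mean $f(A_t)$. The horizon $T$ is known. With $\OPT$ a maximizer of $f$, the expected $\alpha$-regret is
\[
\E[\mathcal R_T]=\alpha Tf(\OPT)-\E\sum_{t=1}^Tf(A_t).
\]
Logarithms are natural, and $\rnd(x)$ is the integer nearest to $x$, with ties rounded up.

\section{Robustness of Offline Algorithms}\label{sec:robust}

\begin{definition}[\citealp{nie23}]\label{def:robust}
A possibly randomized algorithm $\cA$ is $(\alpha,\delta)$-robust for $\cF$ if, for all $f\in\cF$ and all $\hat f:D\to\mathbb R$, its output $S\in D$ under the value oracle $\hat f$ satisfies
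\[
\E[f(S)]\ge\alpha f(\OPT)-\delta\|f-\hat f\|_\infty .
\]
\end{definition}

Throughout, $\cA$ makes at most $N\ge1$ queries, all in $D$. By storing answers we may assume that it never repeats a query. We take $\delta\ge1$, which holds for every example in \citet{nie23}.

\begin{remark}\label{rem:random}
The oracle in Definition~\ref{def:robust} is fixed before $\cA$ draws its random seed, and the guarantee is an average over seeds. For a randomized algorithm, it does not bound the loss of a run in terms of the errors seen in that run. Making large errors polynomially unlikely in $T$ avoids this difficulty but costs the factor $\log T$. Removing that factor needs a different argument.
\end{remark}

\section{C-PTS and C-BTS Algorithms: Offline to Stochastic}\label{sec:stoch}

Both algorithms use $\cA$ as a black box to produce a short list of candidates. They then run the bandit algorithm MOSS \citep{audibert09} on that list. \citet{tajdini24} similarly follow greedy exploration with a bandit phase. Define
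\begin{equation}
\rho=(3/2)^N,\qquad u=(\delta^4T)^{1/(3\rho-1)},\qquad\text{so that}\qquad u^{\rho-1}=(\delta^4T)^{1/3}u^{-2/3}. \label{eq:u}
\end{equation}

\emph{Combinatorial Perturb-then-Select} (C-PTS, Algorithm~\ref{alg:pts}) runs $\cA$ twice and adds a little artificial noise to its answers. The noise masks the occasional large sampling error. For an integer $j\ge0$, let $\kappa_j$ be the distribution on $\{-j,\dots,j\}$ with $\kappa_j(x)\propto(4N)^{-|x|}$.

\begin{algorithm}[t]
\caption{Combinatorial Perturb-then-Select}\label{alg:pts}
\begin{algorithmic}
\STATE {\bfseries Input:} horizon $T$, an $(\alpha,\delta)$-robust algorithm $\cA$, query bound $N$
\STATE $L\gets16N$,\quad $\epsilon\gets(N\log L/(\delta T))^{1/3}$,\quad $m\gets\lceil3\epsilon^{-2}\log L\rceil$
\FOR{$r=1,2$, independently}
\STATE Draw $J\ge0$ with $\Prob(J=j)=2^{-j-1}$, then draw $\zeta_1,\dots,\zeta_N$ i.i.d.\ from $\kappa_J$
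\STATE Start $\cA$ with a fresh seed
\WHILE{$\cA$ makes an $i$-th query $A$}
\STATE Play $A$ for $m$ rounds and let $\bar f$ be the mean of these rewards
\STATE Answer $\epsilon\,(\rnd(\bar f/\epsilon)+\zeta_i)$
\ENDWHILE
\STATE $S_r\gets$ output of $\cA$
\ENDFOR
\STATE Run MOSS on $\{S_1,S_2\}$ for the remaining rounds
\end{algorithmic}
\end{algorithm}

\emph{Combinatorial Branch-then-Select} (C-BTS, Algorithm~\ref{alg:bts}) estimates each query only coarsely and follows every plausible answer on a fine grid. Each level of the resulting tree gets the same sampling budget. The remaining uncertainty is resolved by MOSS, which earns reward while it learns.

\begin{algorithm}[t]
\caption{Combinatorial Branch-then-Select (for $u\ge16$)}\label{alg:bts}
\begin{algorithmic}
\STATE {\bfseries Input:} horizon $T$, an $(\alpha,\delta)$-robust algorithm $\cA$, query bound $N$
\STATE $\Lambda\gets\log(2NT)$,\quad $\epsilon\gets(N\Lambda/(u\delta T))^{1/3}$,\quad $M\gets8\Lambda/(u\epsilon^2)$,\quad $K_i\gets u^{(3/2)^i-1}$
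\STATE Draw one seed for all runs of $\cA$, and let $\cY_0$ contain only the empty answer sequence
\FOR{$i=1,\dots,N$}
\STATE $m_i\gets\lceil M/K_{i-1}\rceil$,\quad $\mathrm{rad}_i\gets\sqrt{\Lambda/(2m_i)}$,\quad $\cY_i\gets\emptyset$
\FOR{$y\in\cY_{i-1}$}
\IF{$\cA$ halts after the answers $y$}
\STATE Add $y$ to $\cY_i$
\ELSE
\STATE Play the next query of $\cA$ for $m_i$ rounds and let $\bar f$ be the mean of these rewards
\STATE Add $(y,a)$ to $\cY_i$ for every $a\in\epsilon\mathbb Z$ with $|a-\bar f|\le\mathrm{rad}_i+\epsilon/2$
\ENDIF
\ENDFOR
\ENDFOR
\STATE For the remaining rounds, run MOSS on the outputs of $\cA$ for the sequences in $\cY_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cA$ be $(\alpha,\delta)$-robust with at most $N$ queries, and let $T\ge\max\{N,2\}$.
\begin{enumerate}
\item[(a)] C-PTS satisfies $\E[\mathcal R_T]\le9\,\delta^{2/3}(N\log(16N))^{1/3}T^{2/3}+2N+70\sqrt T$.
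\item[(b)] If $u\ge16$, C-BTS satisfies $\E[\mathcal R_T]\le60\,\delta^{2/3}(N\log(2NT)/u)^{1/3}T^{2/3}$.
\end{enumerate}
Hence, running the algorithm with the smaller bound gives
\[
\E[\mathcal R_T]=\cO\Big(\delta^{2/3}N^{1/3}T^{2/3}\min\Big\{\log(2N),\frac{\log T}{u}\Big\}^{1/3}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}, and we outline it here. For (a), we compare a run of C-PTS with an ideal run in which sampling errors are conditioned to be small. Definition~\ref{def:robust} applies to the ideal run. The artificial noise keeps the likelihood ratio of the two runs in $[\frac34,\frac43]$, by an argument borrowed from differential privacy \citep{dwork06,hardt10}. It follows that the better of two real runs stochastically dominates one ideal run.

For (b), a level with $K$ sequences has $M/K$ samples for each, so each sequence has at most $\sqrt{uK}$ continuations. The recursion $K\mapsto\sqrt u\,K^{3/2}$ ends with at most $u^{\rho-1}$ candidates. The regret is then of order $NM+\delta\epsilon T+\sqrt{u^{\rho-1}T}$, and the parameters balance these terms.

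Neither algorithm needs to know $\cF$ or $\alpha$. C-PTS runs $\cA$ twice, and C-BTS makes $\cO((\delta^4T)^{1/3})$ partial runs.

\paragraph{Lower bounds:}
Both terms of the minimum are needed, even for learners that know $\cF$ and have unlimited computation.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_1,C_2>0$ with the following property. Let $\alpha\in(0,1]$, $\delta\ge1$, $N\ge1$ and $T\ge C_2\max\{\delta^3,\delta^2N\log(2N)\}$. There is a problem $(D,\cF)$ on $\cO(N+\log(T/\alpha))$ base arms that has a deterministic $(\alpha,\delta)$-robust algorithm with at most $N$ queries, and on which every learner has, for some instance,
\[
\E[\mathcal R_T]\ge c\,\alpha\,\delta^{2/3}T^{2/3}\cdot
\begin{cases}
N^{-1}u^{-1/3}&\text{if }N<C_1\log\log T,\\
(N\log N)^{1/3}&\text{if }N\ge C_1\log\log T.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The actions are the nodes of a tree. Internal nodes have low reward, and the mean of each one encodes a pointer to a child. The pointers lead from the root to a leaf that is slightly better than the other leaves. We show that a learner who spends few rounds on internal nodes assigns too little posterior probability to this leaf to find it.

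\begin{corollary}\label{cor:exp}
For fixed $N$, $\delta$ and $\alpha$, the worst-case optimal $\alpha$-regret over all problems with an $(\alpha,\delta)$-robust $N$-query algorithm is
\[
\tilde\Theta\Big(T^{\frac{2-(2/3)^N}{3-(2/3)^N}}\Big).
\]
The exponents are $4/7,\,14/23,\,46/73,\dots$ and increase to $2/3$. Moreover, no bound $\mathrm{poly}(n,N,\delta)\,T^{b}$ with $b<2/3$ holds for all robust algorithms.
\end{corollary}

The first claim follows from $\frac23-\frac1{9\rho-3}=\frac{2\rho-1}{3\rho-1}$. For the second, take $\delta=1$ and $N=\lceil\log T\rceil$ in Theorem~\ref{thm:lower}.

\begin{remark}\label{rem:fourati}
\citet{fourati24} consider problems that have, for each accuracy $\eta$, an $(\alpha-\eta,\delta)$-robust algorithm with $\cO(\eta^{-a})$ queries. They obtain $\alpha$-regret $\tilde\cO(T^{(a+2)/(a+3)})$. Our construction shows that this exponent is optimal for every $a>0$; see Appendix~\ref{app:ext}.
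\end{remark}

\begin{remark}
The gain in the exponent matters only for $N=\cO(\log\log T)$. For larger $N$, the gain over \eqref{eq:old} is from $\log T$ to $\log N$, and Theorem~\ref{thm:lower} shows that no more is possible. As usual for minimax bounds, the hard problems depend on $T$. They are not submodular.
\end{remark}

\section{Offline to Adversarial}\label{sec:adv}

Now let an adversary fix $f_1,\dots,f_T\in\cF$ before play. The observation $Y_t\in[0,1]$ has mean $f_t(A_t)$ given the past and the learner's random choices in round $t$. The regret is
\[
\E[\mathcal R_T]=\alpha\max_{O\in D}\sum_{t=1}^Tf_t(O)-\E\sum_{t=1}^Tf_t(A_t).
\]

\begin{theorem}\label{thm:adv}
Let $\cF$ be convex, let $|D|\ge2$, and let $\cA$ be $(\alpha,\delta)$-robust for $\cF$ with at most $N$ queries. There is a learner, depending on $\cF$ and $\cA$, with
\[
\E[\mathcal R_T]\le
\begin{cases}
3(\delta^2N\log|D|)^{1/3}T^{2/3}+1&\text{if $\cA$ is deterministic},\\
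4(\delta^2N\log|D|)^{1/4}T^{3/4}+1&\text{in general}.
\end{cases}
\]
\end{theorem}

Note that $\log|D|\le n$, whereas treating each action as a separate arm costs $\sqrt{|D|T}$. The proof is in Appendix~\ref{app:adv}. In each round the learner forecasts a function $g$ and runs $\cA$ on it. By robustness and convexity, the shortfall against any comparator is bounded by a linear function of the forecast errors on the queried actions. Occasional plays of those actions estimate this function, and exponential weights over comparators determine the next forecast.

\section{Application on Submodular Maximization}\label{sec:app}

Existing robustness results can be used without change. As an example, consider monotone submodular rewards with $f(\emptyset)=0$ under a knapsack constraint. These form a convex class. Let $\beta$ be the ratio of the budget to the smallest cost, and let $\tilde K=\min\{n,\beta\}$. \citet{nie23} prove that the deterministic algorithm \textsc{Greedy+Max} of \citet{yaroslavtsev20} is $(\frac12,\frac12+\tilde K+2\beta)$-robust with $N\le\tilde Kn$. Since $|D|\le(n+1)^{\tilde K}$, Theorems~\ref{thm:main} and~\ref{thm:adv} give the following.

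\begin{corollary}
For stochastic rewards and $T\ge\max\{\tilde Kn,2\}$, C-PTS with \textsc{Greedy+Max} has $\frac12$-regret $\cO(\beta^{2/3}\tilde K^{1/3}(n\log(2n))^{1/3}T^{2/3})$. For adversarial rewards, the same bound multiplied by $\tilde K^{1/3}$ is attainable. In both cases every action played is within the budget.
\end{corollary}

This illustrates the general theorems. Methods that exploit submodularity directly may do better on a given problem.

\section{Conclusions}\label{sec:concl}

We determined the optimal stochastic $\alpha$-regret that follows from a robust offline algorithm, and attained it with black-box reductions. We also showed that robustness suffices against an adversary when the reward class is convex. We do not know whether the adversarial learner can be made efficient, or whether its exponent $3/4$ for randomized algorithms is necessary.

\appendix

\section{Proof for Regret of C-PTS and C-BTS}\label{app:upper}

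In this section we prove Theorem~\ref{thm:main}. The standard facts we use are stated in Appendix~\ref{app:facts}.

\subsection{Overview and Notations}

Let $f_\epsilon=\epsilon\,\rnd(f/\epsilon)$, so that $\|f_\epsilon-f\|_\infty\le\epsilon/2$. Suppose exploration takes at most $T_0$ rounds and yields at most $K$ candidates, the best of which has mean $V$. If the horizon ends first, define $V$ by letting exploration run to completion. Write the regret as $T(\alpha f(\OPT)-V)+\sum_t(V-f(A_t))$. Each exploration round adds at most $1$ to the sum, so Fact~\ref{fact:moss} gives
\begin{equation}
\E[\mathcal R_T]\le T\big(\alpha f(\OPT)-\E V\big)+T_0+49\sqrt{KT}. \label{eq:decomp}
\end{equation}

\subsection{Comparing a Run of C-PTS with an Ideal Run}

Let $p_A$ be the law of $\rnd(\bar f/\epsilon)-\rnd(f(A)/\epsilon)$, where $\bar f$ is the mean of $m$ plays of $A$. If this integer has absolute value at least $k$, then $|\bar f-f(A)|\ge(k-1)\epsilon$. By Fact~\ref{fact:hoeffding}, for $\xi\sim p_A$ and integers $k\ge2$,
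\begin{equation}
\Prob(|\xi|\ge k)\le2L^{-6(k-1)^2}\le2L^{-6(k-1)}. \label{eq:tail}
\end{equation}
Let $p'_A$ be $p_A$ conditioned on $\{-1,0,1\}$.

The \emph{ideal run} is defined as follows. Draw $J$ as in Algorithm~\ref{alg:pts}. Given $J$, draw $\xi'_A\sim p'_A$ and $\zeta_A\sim\kappa_J$ for all $A\in D$, independently. Run $\cA$ with an independent seed on the oracle $\hat f(A)=f_\epsilon(A)+\epsilon(\xi'_A+\zeta_A)$, and call the output $S'$. We have $\|\hat f-f\|_\infty\le(J+\frac32)\epsilon$ and $\E J=1$. Applying Definition~\ref{def:robust} conditionally on $\hat f$ gives
\begin{equation}
\E f(S')\ge\alpha f(\OPT)-\tfrac52\delta\epsilon. \label{eq:ideal}
\end{equation}

\begin{lemma}\label{lem:ratio}
For every $S\in D$, $\ \frac34\Prob(S'=S)\le\Prob(S_1=S)\le\frac43\Prob(S'=S)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the probability mass function of $(\zeta_1,\dots,\zeta_N)$ on $\mathbb Z^N$. The normalizing constant $Z_j$ of $\kappa_j$ lies in $[1,1+\frac2{3N}]$, so $1\le Z_j^N\le2$. Therefore
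\[
\nu(x)=(4N)^{-\|x\|_1}\sum_{j\ge\|x\|_\infty}2^{-j-1}Z_j^{-N}
\]
lies between $\frac12$ and $1$ times $(4N)^{-\|x\|_1}2^{-\|x\|_\infty}$. For $x\ne x'$ this gives $\nu(x)/\nu(x')\le2(8N)^{\|x-x'\|_1}$. Hence
\begin{equation}
\nu(x)\le L^{\|x-x'\|_1}\nu(x')\qquad\text{for all }x,x'\in\mathbb Z^N. \label{eq:lip}
\end{equation}

Fix the seed of $\cA$. In either run, write the answer to the $i$-th query $A_i$ as $f_\epsilon(A_i)+\epsilon x_i$. If $\cA$ halts early, pad the run to length $N$ with dummy queries whose sampling error is zero. The vector $x$ determines the output, and $x_1,\dots,x_{i-1}$ determine $A_i$. Queries are distinct, so each one receives a fresh sampling error. Thus a fixed $x$, with its queries $A_1,\dots,A_N$, has probability
\[
P(x)=\E\,\nu(x-\xi)\ \text{ in the real run},\qquad P'(x)=\E\,\nu(x-\xi')\ \text{ in the ideal run},
\]
where $\xi\sim\bigotimes_ip_{A_i}$ and $\xi'\sim\bigotimes_ip'_{A_i}$.

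Couple these vectors by setting $\xi'_i=\xi_i$ if $|\xi_i|\le1$, and drawing $\xi'_i$ afresh from $p'_{A_i}$ otherwise. Let $U_i=(|\xi_i|+1)\one\{|\xi_i|\ge2\}$. Then $|\xi_i-\xi'_i|\le U_i$. Also $\xi'$ is independent of $U$, because its conditional law given $U$ is always $\bigotimes_ip'_{A_i}$. By \eqref{eq:lip},
\[
\one\{U=0\}\,\nu(x-\xi')\le\nu(x-\xi)\le L^{\sum_iU_i}\,\nu(x-\xi').
\]
By \eqref{eq:tail}, $\Prob(U=0)\ge1-2NL^{-6}\ge\frac34$ and
\[
\E L^{U_i}\le1+2\sum_{k\ge2}L^{7-5k}\le1+\frac1L .
\]
Taking expectations and using $(1+1/L)^N\le e^{1/16}\le\frac43$ gives $\frac34P'(x)\le P(x)\le\frac43P'(x)$. Sum over the vectors $x$ that give output $S$ and average over the seed.
\end{proof}

\begin{lemma}\label{lem:two}
$\E\max\{f(S_1),f(S_2)\}\ge\E f(S')$.
\end{lemma}

\begin{proof}
Fix $s\in[0,1]$ and put $a=\Prob(f(S_1)\le s)$ and $b=\Prob(f(S')\le s)$. By Lemma~\ref{lem:ratio}, $a\le\frac43b$ and $1-a\ge\frac34(1-b)$. If $a\le\frac34$, then $a^2\le\frac34a\le b$. Otherwise $1-a^2\ge\frac74(1-a)\ge1-b$. In both cases $\Prob(\max\{f(S_1),f(S_2)\}\le s)=a^2\le b$. Integrate over $s$.
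\end{proof}

\subsection{Size and Quality of the List in C-BTS}

\begin{lemma}\label{lem:list}
Let $u\ge16$. Then $|\cY_i|\le K_i$ for all $i$, exploration takes at most $NM+K_N$ rounds, and $\E V\ge\alpha f(\OPT)-\delta\epsilon/2-1/T$.
\end{lemma}

\begin{proof}
We have $K_0=1$ and $K_i=K_{i-1}\sqrt{uK_{i-1}}$. The number of sequences that one member of $\cY_{i-1}$ contributes to $\cY_i$ is at least one and at most
\[
2+\frac{2\,\mathrm{rad}_i}{\epsilon}\le2+\sqrt{\frac{2\Lambda K_{i-1}}{M\epsilon^2}}=2+\frac12\sqrt{uK_{i-1}}\le\sqrt{uK_{i-1}} .
\]
So $|\cY_i|\le K_i$ by induction. Level $i$ takes at most $K_{i-1}m_i\le M+K_{i-1}$ rounds, and $\sum_{i<N}K_i\le K_N$ because $K_i\ge4K_{i-1}$.

Fix the seed, and let $y^\circ$ and $S^\circ$ be the answer sequence and output of $\cA$ on the oracle $f_\epsilon$. Suppose the prefix of $y^\circ$ of length $i-1$ is in $\cY_{i-1}$ and $\cA$ next queries $A$. The next prefix enters $\cY_i$ unless $|\bar f-f(A)|>\mathrm{rad}_i$. By Fact~\ref{fact:hoeffding}, this has conditional probability at most $2e^{-\Lambda}=1/(NT)$. Thus $S^\circ$ is a candidate with probability at least $1-1/T$, and $\E V\ge\E f(S^\circ)-1/T$. The oracle $f_\epsilon$ does not depend on the seed, so Definition~\ref{def:robust} gives $\E f(S^\circ)\ge\alpha f(\OPT)-\delta\epsilon/2$.
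\end{proof}

\subsection{Final Regret}

\paragraph{C-PTS.} Let $X=\delta\epsilon T=\delta^{2/3}(N\log L)^{1/3}T^{2/3}$. Exploration takes at most $2Nm\le6X+2N$ rounds. By \eqref{eq:decomp}, \eqref{eq:ideal} and Lemma~\ref{lem:two}, the regret is at most $\frac52X+6X+2N+49\sqrt{2T}$. This proves (a).

\paragraph{C-BTS.} Let $X=\delta\epsilon T=\delta^{2/3}(N\Lambda/u)^{1/3}T^{2/3}$. Then $NM=8X$, and \eqref{eq:u} gives
\[
1\le\sqrt{K_NT}=\delta^{2/3}T^{2/3}u^{-1/3}\le X.
\]
If $K_N>T$, then $X>T$ and there is nothing to prove. Otherwise $K_N\le\sqrt{K_NT}\le X$. By \eqref{eq:decomp} and Lemma~\ref{lem:list}, the regret is at most $\frac12X+1+8X+X+49X\le60X$. This proves (b).

\paragraph{Putting it all together.} Since $\delta\ge1$ and $T\ge\max\{N,2\}$, the terms $2N+70\sqrt T$ in (a) are at most a constant times the first term, and $\log(2NT)\le3\log T$. This gives the combined bound when $u\ge16$. When $u<16$, we have $(\log T)/u\ge\log(2N)/32$, so (a) alone gives it. \qed

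\section{Proof for the Lower Bound}\label{app:lower}

In this section we prove Theorem~\ref{thm:lower}. We take $\alpha=1$ until Appendix~\ref{app:ext}.

\subsection{Construction and Notations}

The parameters are integers $d,h\ge0$ with $1\le d+h\le N$, a real $w\ge1$, and a gap $\Delta\in(0,\frac14]$. Put
\[
\epsilon=2\Delta/\delta,\qquad w_i=w^{(3/2)^i},\qquad k_i=\lfloor\sqrt{w_{i-1}}\rfloor .
\]
The actions are the nodes of a rooted tree with all leaves at depth $d+h$, encoded as distinct subsets of $\lceil\log_2|D|\rceil$ base arms. A node at depth less than $d$ has two children. A node at depth $d+i-1$, for $1\le i\le h$, has $16Nk_i$ children. Writing $b_v$ for the number of children of $v$, we require
\begin{equation}
\epsilon b_v\le1/8\quad\text{for every internal node }v. \label{eq:fit}
\end{equation}

An instance assigns a pointer $z_v\in\{1,\dots,b_v\}$ to each internal node. Following the pointers from the root gives a path $v_0,\dots,v_{d+h}$ that ends at a leaf $\ell^*$. Rewards are Bernoulli with means
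\[
f_z(v)=\tfrac18+\epsilon z_v\in[\tfrac18,\tfrac14]\ \text{ for internal }v,\qquad f_z(\ell)=\tfrac12+\Delta\one\{\ell=\ell^*\}\ \text{ for leaves }\ell.
\]
Let $\cF$ be the set of all $f_z$. The offline algorithm starts at the root. It queries the current node and moves to the child $j$ for which $\frac18+\epsilon j$ is closest to the answer, until it reaches a leaf, which it outputs. If $\|\hat f-f_z\|_\infty<\epsilon/2$, it outputs $\ell^*$. Otherwise it loses at most $\Delta=\delta\epsilon/2$. So it is $(1,\delta)$-robust with at most $N$ queries.

Draw the pointers independently and uniformly. We bound the regret averaged over $z$, so we may assume that the learner is deterministic. For a budget $M>0$, the \emph{stopped learner} follows the learner but halts just before its number of plays of internal nodes would exceed $M$. Let $m(v)$ be the number of times it plays $v$. We generate in advance an i.i.d.\ reward sequence for each node, which successive plays of that node reveal.

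Let $\Prob$ denote this model. Let $\Prob_0$ be the model that differs only in that $\ell^*$ also has mean $\frac12$. Let $\pi(v)$ be the $\Prob_0$-posterior probability, given the stopped learner's final history, that $v$ is on the path. Under $\Prob_0$, the likelihood of a history is proportional to $\prod_v\phi_v(z_v)$, where $\phi_v(j)$ is the likelihood of the rewards seen at $v$ if $z_v=j$. The pointers are therefore independent under the posterior, and
\begin{equation}
\pi(v_{i+1})=\pi(v_i)\cdot\frac{\phi_{v_i}(z_{v_i})}{\sum_j\phi_{v_i}(j)}. \label{eq:post}
\end{equation}
For each fixed $v$, both $m(v)$ and $\pi(v)$ are functions of the history. Conditioning on the history gives, for every $\theta>0$,
\begin{equation}
\E_0\big[m(v_i)\one\{\pi(v_i)\le\theta\}\big]=\E_0\sum_{v\text{ at depth }i}\pi(v)m(v)\one\{\pi(v)\le\theta\}\le
\begin{cases}\theta M&i<d+h,\\ \theta T&i=d+h.\end{cases} \label{eq:count}
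\end{equation}

\subsection{A Small Posterior Forces Regret}

\begin{lemma}\label{lem:needle}
If $\Delta^2T\ge2$ and $\Prob_0\big(\pi(\ell^*)\le\frac1{4\Delta^2T}\big)\ge\frac12$, then the learner's expected regret under $\Prob$ is at least $\frac{e^{-8}}{64}\min\{M,\Delta T\}$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\{m(\ell^*)<\Delta^{-2}\}$. By \eqref{eq:count} and Markov's inequality, $\Prob_0(\mathcal E)\ge\frac12-\frac14=\frac14$. The event $\mathcal E$ is determined by $z$, the reward sequences of the other nodes, and the first $s=\lfloor\Delta^{-2}\rfloor$ rewards of $\ell^*$. On these variables, the likelihood ratio $d\Prob_0/d\Prob$ has second moment $(1-4\Delta^2)^{-s}\le e^8$ under $\Prob$. By Cauchy--Schwarz, $\Prob(\mathcal E)\ge e^{-8}\Prob_0(\mathcal E)^2\ge e^{-8}/16$.

Since $\alpha=1$, every round contributes nonnegative regret. On $\mathcal E$ there are two cases. If the stopped learner halted early, the learner plays internal nodes more than $M$ times and loses at least $\frac14$ each time. Otherwise it plays $\ell^*$ fewer than $\Delta^{-2}\le T/2$ times and loses at least $\Delta$ in every other round. In both cases its regret is at least $\frac14\min\{M,\Delta T\}$.
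\end{proof}

\subsection{Decay of the Posterior Along the Path}

The first lemma handles the binary levels.

\begin{lemma}\label{lem:binary}
If $N\ge2^{16}$, $d=\lceil N/2\rceil$ and $M=N\log N/(160\epsilon^2)$, then $\Prob_0\big(\pi(v_d)\le e^{-\sqrt N/16}\big)\ge\frac34$.
\end{lemma}

\begin{proof}
Condition on $z$. For $0\le i<d$, let $R_i(s)$ be the likelihood ratio of the true pointer at $v_i$ against the other pointer, computed from the first $s$ rewards of $v_i$. Let $q\in[\frac18,\frac14]$ be the mean under the other pointer. Then $R_i$ is a nonnegative submartingale with mean $(1+\frac{\epsilon^2}{q(1-q)})^s\le e^{10\epsilon^2s}$. For $s\le2M/d\le\log N/(40\epsilon^2)$, this mean is at most $N^{1/4}$.

Call $i$ \emph{lucky} if $\max_{s\le2M/d}R_i(s)\ge\sqrt N$. By Doob's maximal inequality, this has probability at most $N^{-1/4}\le\frac1{16}$. By Markov's inequality, with probability at least $\frac34$ there are at most $d/4$ lucky indices. Also, at most $d/2$ indices have $m(v_i)>2M/d$. This leaves at least $d/4$ indices with $R_i(m(v_i))<\sqrt N$. For each of them, the factor in \eqref{eq:post} is at most $(1+N^{-1/2})^{-1}$. Hence $\pi(v_d)\le(1+N^{-1/2})^{-d/4}\le e^{-\sqrt N/16}$.
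\end{proof}

The second lemma shows that the $3/2$-power recursion of C-BTS is unavoidable.

\begin{lemma}\label{lem:wide}
Let $\mu=1/(1024NM\epsilon^2)$ and $\mathcal G_i=\{\pi(v_{d+i})\le\mu/w_i\}$. Then $\Prob_0(\mathcal G_h)\ge\Prob_0(\mathcal G_0)-\frac14$.
\end{lemma}

\begin{proof}
Since $h\le N$, it suffices to show $\Prob_0(\mathcal G_{i-1}\setminus\mathcal G_i)\le\frac1{4N}$ for $1\le i\le h$. Write $v=v_{d+i-1}$ and $k=k_i$. By \eqref{eq:count} and Markov's inequality,
\[
\Prob_0\big(\mathcal G_{i-1}\text{ and }m(v)>8N\mu M/w_{i-1}\big)\le\tfrac1{8N}.
\]
The pointer $z_v$ is uniform on $16Nk$ values, so it is among the $k$ smallest or the $k$ largest with probability $\frac1{8N}$.

Suppose $\mathcal G_{i-1}$ holds and neither of these two events occurs. Then $m(v)k^2\epsilon^2\le8N\mu M\epsilon^2=\frac1{128}$. Let $p=f_z(v)$, and let $a$ be the number of ones observed at $v$. For $1\le j\le k$, both $z_v+j$ and $z_v-j$ are valid pointers, and
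\[
\frac{\phi_v(z_v+j)\,\phi_v(z_v-j)}{\phi_v(z_v)^2}
=\Big(1-\frac{j^2\epsilon^2}{p^2}\Big)^{a}\Big(1-\frac{j^2\epsilon^2}{(1-p)^2}\Big)^{m(v)-a}
\ge1-64\,m(v)k^2\epsilon^2\ge\frac12 .
\]
By the AM--GM inequality, $\phi_v(z_v+j)+\phi_v(z_v-j)\ge\phi_v(z_v)$. So the factor in \eqref{eq:post} is at most $\frac1{k+1}\le w_{i-1}^{-1/2}$. This gives $\pi(v_{d+i})\le\mu w_{i-1}^{-3/2}=\mu/w_i$, which is $\mathcal G_i$.
\end{proof}

\subsection{Final Regret}

We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. Recall that $T\ge C_2$.

\paragraph{Case 1: $N<C_1\log\log T$.} Take
\[
d=0,\qquad h=N,\qquad w=u,\qquad \Delta=\frac12\Big(\frac{\delta^2}{uT}\Big)^{1/3},\qquad M=\frac{\Delta T}{512N}.
\]
Then $\Delta\le\frac14$, $\epsilon=(u\delta T)^{-1/3}$ and $\mu=u$. By \eqref{eq:u} and $\rho\ge\frac32$, we have $4\Delta^2T=u^{\rho-1}\ge T^{1/7}\ge8$. Since $k_i\le u^{\rho/3}$ and $u^{\rho-1}\le(\delta^4T)^{1/3}$,
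\[
16N\epsilon k_i\le16N\Big(\frac{u^{\rho-1}}{\delta T}\Big)^{1/3}\le16N\Big(\frac{\delta}{T^2}\Big)^{1/9}\le16NT^{-1/9}\le\frac18 .
\]
So \eqref{eq:fit} holds. The event $\mathcal G_0$ is certain because $\mu/w_0=1$, and $\mathcal G_h$ states that $\pi(\ell^*)\le u^{1-\rho}=1/(4\Delta^2T)$. By Lemmas~\ref{lem:wide} and~\ref{lem:needle}, the regret is at least a constant times $M=\delta^{2/3}T^{2/3}u^{-1/3}/(1024N)$.

\paragraph{Case 2: $N\ge C_1\log\log T$.} Take
\[
d=\lceil N/2\rceil,\qquad w=e^{\sqrt N/32},\qquad \Delta=\Big(\frac{\delta^2N\log N}{T}\Big)^{1/3},\qquad M=\frac{N\log N}{160\epsilon^2}=\frac{\Delta T}{640},
\]
and let $h\ge0$ be the least integer with $w_h\ge4\Delta^2T$. We have $\Delta\le\frac1{32}$ and $8\le4\Delta^2T\le T$. Here $\mu=5/(32N^2\log N)$. As $N\ge C_1$ is large, $w\ge e$ and $1/w\le\mu\le1$. Also $h\le1+\log_{3/2}\log T\le\lfloor N/2\rfloor$, so $d+h\le N$.

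At the binary nodes, \eqref{eq:fit} holds because $\epsilon\le\frac1{16}$. If $h\ge1$, then $w<T$, so $N\le(32\log T)^2$. In that case $k_i\le2\Delta\sqrt T$ for $i\le h$ by the minimality of $h$. Using $\delta\le T^{1/3}$,
\[
16N\epsilon k_i\le\frac{64N\Delta^2\sqrt T}{\delta}=64N(N\log N)^{2/3}\delta^{1/3}T^{-1/6}\le64N^3T^{-1/18}\le\frac18 .
\]
So \eqref{eq:fit} holds at all nodes.

Since $e^{-\sqrt N/16}=w^{-2}\le\mu/w$, Lemma~\ref{lem:binary} gives $\Prob_0(\mathcal G_0)\ge\frac34$. Lemma~\ref{lem:wide} then gives $\Prob_0(\mathcal G_h)\ge\frac12$. On $\mathcal G_h$ we have $\pi(\ell^*)\le1/w_h\le1/(4\Delta^2T)$. By Lemma~\ref{lem:needle}, the regret is at least a constant times $\Delta T=\delta^{2/3}(N\log N)^{1/3}T^{2/3}$.

\paragraph{Number of base arms.} The tree has $2^d(16N)^h\prod_ik_i$ leaves. In both cases $\prod_ik_i\le w_h/w_0\le T^{3/2}$ and $h=\cO(\log\log T)$, and $N=\cO(\log^2T)$ whenever $h\ge1$. So $\log|D|=\cO(N+\log T)$. This proves the theorem for $\alpha=1$.

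\subsection{Other Approximation Ratios}\label{app:ext}

Let $\alpha<1$, and let $R$ be the lower bound just proved. For large $C_2$ we have $R\ge2$. Multiply all rewards by $\alpha$ and add $\lceil T^2/\alpha\rceil$ new actions. One of them, chosen uniformly and independently of $z$, always pays $\frac12+\Delta$. The others pay $0$. Then $\alpha f(\OPT)=\alpha(\frac12+\Delta)$ is the mean of $\ell^*$. The offline algorithm, applied to the answers divided by $\alpha$, is therefore $(\alpha,\delta)$-robust.

Compare this with the environment in which all new actions pay $0$. There the new actions give neither reward nor information, so the learner falls short of $\alpha(\frac12+\Delta)T$ by at least $\alpha R$ in expectation. It also plays the special action with probability at most $T/\lceil T^2/\alpha\rceil\le\alpha/T$. The two environments agree until that action is played, so the expected total rewards differ by at most $\alpha$. The $\alpha$-regret is thus at least $\alpha(R-1)\ge\alpha R/2$. This completes the proof of Theorem~\ref{thm:lower}. \qed

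\paragraph{Proof of Remark~\ref{rem:fourati}.} Fix $a>0$ and $\alpha$. For large $T$, use Case~2 with $\delta=1$ and $N=\lfloor(T/\log T)^{a/(a+3)}\rfloor$. Then $\Delta\le(T/\log T)^{-1/(a+3)}$, so $N\le\Delta^{-a}$. If $\eta\ge2\Delta$, every leaf has mean at least $\alpha/2\ge(\alpha-\eta)(\frac12+\Delta)$, and no queries are needed. If $\eta<2\Delta$, the algorithm above uses at most $N\le(2/\eta)^a$ queries. The problem thus has an $(\alpha-\eta,1)$-robust algorithm with $\cO(\eta^{-a})$ queries for every $\eta$. Its $\alpha$-regret is at least $c\alpha(N\log N)^{1/3}T^{2/3}$, which is of order at least $T^{(a+2)/(a+3)}$. \qed

\section{Proof for Adversarial Regret}\label{app:adv}

In this section we prove Theorem~\ref{thm:adv}. The inequality in Definition~\ref{def:robust} is continuous in $f$, so we may replace $\cF$ by its closure and assume that it is compact. Let $H=\log|D|$ and set
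\begin{align*}
\gamma&=(\delta^2NH/T)^{1/3},&\tau&=0,&W&=\delta&&\text{for the deterministic bound},\\
\gamma&=(\delta^2NH/T)^{1/4},&\tau&=\gamma,&W&=\delta/\gamma&&\text{for the general bound}.
\end{align*}
In both cases $\delta WNH=\gamma^3T$. We prove $\E[\mathcal R_T]\le(3\gamma+\tau)T+1$. This is trivial if $\gamma>1$, so assume $\gamma\le1$.

\subsection{Robustness Implies a Linear Bound}

For $g\in\cF$, let $S_g$ be the output of $\cA$ on the oracle $g$, and let $q_g(A)$ be the probability that this run queries $A$. Then $\sum_Aq_g(A)\le N$. Define
\[
\mathcal C_g=\big\{\lambda\in\mathbb R^D:\ \|\lambda\|_1\le\delta,\ \ |\lambda(A)|\le Wq_g(A)\text{ for all }A\big\}.
\]

\begin{lemma}\label{lem:linear}
For all $g\in\cF$ and $O\in D$ there is $\lambda_{g,O}\in\mathcal C_g$ such that
\[
\alpha f(O)-\E f(S_g)\le\tau+\langle\lambda_{g,O},f-g\rangle\qquad\text{for all }f\in\cF .
\]
\end{lemma}

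\begin{proof}
By Fact~\ref{fact:minimax}, it suffices to show that each $f\in\cF$ satisfies
\begin{equation}
\alpha f(O)-\E f(S_g)\le\tau+\max_{\lambda\in\mathcal C_g}\langle\lambda,f-g\rangle. \label{eq:pointwise}
\end{equation}
Let $x(A)=|f(A)-g(A)|$.

In the deterministic case, let $\hat f$ equal $g$ on the actions queried under $g$, and equal $f$ elsewhere. Then $\cA$ outputs $S_g$ on $\hat f$, and $\delta\|\hat f-f\|_\infty$ equals the maximum in \eqref{eq:pointwise}. So \eqref{eq:pointwise} follows from Definition~\ref{def:robust}.

In the general case, fix $s\ge0$. Let $\hat f$ equal $g$ where $x\le s+1/W$, and equal $f$ elsewhere. With a common seed, the runs on $g$ and $\hat f$ agree unless the former queries some $A$ with $x(A)>s+1/W$. This has probability at most $\sum_Aq_g(A)\,W(x(A)-s)_+$. Since $f$ takes values in $[0,1]$ and $\delta/W=\tau$, Definition~\ref{def:robust} gives
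\[
\alpha f(O)-\E f(S_g)\le\tau+\delta s+W\sum_Aq_g(A)(x(A)-s)_+ .
\]
By linear programming duality, the minimum of the last two terms over $s\ge0$ is
\[
\max\Big\{\sum_A\lambda(A)x(A):\ 0\le\lambda(A)\le Wq_g(A),\ \sum_A\lambda(A)\le\delta\Big\}.
\]
This equals the maximum in \eqref{eq:pointwise}.
\end{proof}

\subsection{The Learner}

Let $G\subseteq\cF$ be a finite set such that every member of $\cF$ is within $1/(\delta T)$ of $G$ in sup norm. Let $\eta=H/(\gamma T)$. The learner keeps a distribution $p_t(O)\propto\exp(\eta\sum_{s<t}r_s(O))$ on $D$, where $r_s$ is defined below. Round $t$ has two steps.

\paragraph{Forecast.} Let $\bar\lambda_g=\sum_Op_t(O)\lambda_{g,O}$, so that $\|\bar\lambda_g\|_1\le\delta$. For each $f\in\cF$, a nearest $g\in G$ satisfies $\langle\bar\lambda_g,f-g\rangle\le1/T$. By Fact~\ref{fact:minimax}, there is a distribution $\sigma_t$ on $G$ with
\begin{equation}
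\E_{g\sim\sigma_t}\langle\bar\lambda_g,f-g\rangle\le1/T\qquad\text{for all }f\in\cF. \label{eq:forecast}
\end{equation}
Draw $g_t\sim\sigma_t$. This step is a one-round version of Hart's minimax argument for calibration \citep[see][]{foster98}. Combining a one-round game with exponential weights follows \citet{lattimore19}.

\paragraph{Play.} For each $A\in D$, with probability $\gamma q_{g_t}(A)/N$, play $A$ and set
\[
r_t(O)=\frac{N\lambda_{g_t,O}(A)}{\gamma q_{g_t}(A)}\big(Y_t-g_t(A)\big)\qquad\text{for all }O\in D.
\]
With the remaining probability, which is at least $1-\gamma$, play the output of a fresh run of $\cA$ on $g_t$ and set $r_t=0$.

\subsection{Final Regret}

Let $\E_t$ denote expectation given the past and $g_t$. Since $\lambda_{g_t,O}\in\mathcal C_{g_t}$, every $O\in D$ satisfies
\[
\E_tr_t(O)=\langle\lambda_{g_t,O},f_t-g_t\rangle,\qquad
\E_tr_t(O)^2\le\frac{NW\delta}{\gamma},\qquad
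\eta|r_t(O)|\le\frac{\eta NW}{\gamma}=\frac\gamma\delta\le1 .
\]
By the first identity and \eqref{eq:forecast}, $\E\langle p_t,r_t\rangle\le1/T$. Fact~\ref{fact:hedge} then gives
\[
\E\sum_tr_t(O)\le1+\frac H\eta+\frac{\eta TNW\delta}{\gamma}=1+2\gamma T .
\]
The learner plays the output of $\cA$ with probability at least $1-\gamma$. So Lemma~\ref{lem:linear} gives
\[
\alpha f_t(O)-\E_tf_t(A_t)\le\gamma+\tau+\E_tr_t(O).
\]
Take $O$ to maximize $\sum_tf_t(O)$, sum over $t$, and take expectations. This yields $\E[\mathcal R_T]\le(3\gamma+\tau)T+1$. \qed

\section{Basic Facts}\label{app:facts}

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
The mean $\bar X$ of $m$ independent $[0,1]$-valued variables satisfies $\Prob(|\bar X-\E\bar X|\ge s)\le2e^{-2ms^2}$ for all $s>0$.
\end{fact}

\begin{fact}[\citealp{audibert09}]\label{fact:moss}
On any stochastic bandit with $K$ arms, rewards in $[0,1]$ and known horizon $T$, MOSS has expected regret at most $49\sqrt{KT}$ against the arm with the largest mean.
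\end{fact}

\begin{fact}[Minimax theorem]\label{fact:minimax}
Let $\mathcal X$ and $\mathcal Z$ be nonempty compact convex subsets of Euclidean spaces, and let $\psi(x,z)$ be affine in each argument. Then $\max_{x\in\mathcal X}\min_{z\in\mathcal Z}\psi=\min_{z\in\mathcal Z}\max_{x\in\mathcal X}\psi$.
\end{fact}

\begin{fact}[Exponential weights]\label{fact:hedge}
Let $r_1,\dots,r_T\in\mathbb R^D$ satisfy $\eta\|r_t\|_\infty\le1$, and let $p_t\propto\exp(\eta\sum_{s<t}r_s)$. Then for every $O\in D$,
\[
\sum_tr_t(O)\le\sum_t\langle p_t,r_t\rangle+\frac{\log|D|}{\eta}+\eta\sum_t\langle p_t,r_t^2\rangle .
\]
\end{fact}

Fact~\ref{fact:hedge} follows by applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the increments of $\log\sum_O\exp(\eta\sum_{s\le t}r_s(O))$.

\end{document}
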